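# Log-Concave Density Estimation on Lattice Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the log-concave maximum likelihood estimator (MLE) of a perfectly regular sample: the lattice points in a large dilate $kP$ of a lattice polytope, with unit weights. The MLE departs from the uniform density in two ways. In the interior there is a correction of relative size $1/k$, given by Székelyhidi's optimal destabilizer of the toric variety of $P$. Along each codimension two face of multiplicity at least seven there is a dent of explicit shape. Both effects enter the likelihood at the same order, and we compute the limit. Apart from borderline cases, we also decide when the optimal subdivision is trivial for large $k$. The answer combines K-stability of $P$ with Mumford's local stability of its cones. It yields a criterion for asymptotic Chow stability of singular toric varieties in every dimension.

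## 1 Introduction

Let $P\subset\mathbb R^d$ be a lattice polytope of dimension $d\ge2$. For a positive integer $k$, put $X_k=kP\cap\mathbb Z^d$ and $n_k=|X_k|$. We regard $X_k$ as a dataset in which every point was observed once. Let $\hat f_k$ be the log-concave density that maximizes $\sum_{p\in X_k}\log f(p)$. By Cule, Samworth and Stewart [CSS], it is unique, its support is $kP$, and its logarithm is piecewise linear. The pieces form the *optimal subdivision* of $X_k$.

Robeva, Sturmfels and Uhler [RSU] studied such subdivisions for weighted samples. They showed that the MLE is uniform when the weight vector lies in the cone over the secondary polytope. For unit weights, they proved that $d+2$ points always give the trivial subdivision, and they obtained a nontrivial one from $d+3$ points by placing two of them close together. The sample $X_k$ has no such clusters. Does the estimator return the uniform density? If not, what does it return?

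**Example 1.1.** Let $P$ be the parallelogram with vertices $(0,0),(0,1),(m,1),(m,2)$. For $m\le5$, the density $\hat f_k$ is exactly uniform for all large $k$. For $m\ge6$ it is never uniform. For $m=7$, the function $n_k\hat f_k(x,y)$ converges in $L^2$ to $e^{-a(1-y)}$ on the triangle spanned by the first three vertices, where $a\approx0.313$. The opposite corner of $kP$ has the same dent. For the hexagon with vertices $(\pm2,\pm1),(\pm5,0)$ there are no such dents, but $\log\hat f_k$ bends deep in the interior.

This paper explains these phenomena by the stability theory of toric varieties. Let $\sigma$ be the measure on $\partial P$ that restricts on each facet to Lebesgue measure, normalized so that the lattice of the facet has covolume one. Following Székelyhidi [Sze], let $B\in L^2(P)$ be the function of least norm such that
$$\int_P Bu\,dx\;\le\;\int_{\partial P}u\,d\sigma\qquad\text{for all convex functions }u.\tag{1}$$
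It is concave, with mean $\bar B=\sigma(\partial P)/\mathrm{vol}(P)$. The function $\bar B-B$ is the optimal destabilizer of the toric variety of $P$.

For a face $F$ of codimension $j\ge1$, fix affine lattice coordinates $x=(x',x'')\in\mathbb R^j\times\mathbb R^{d-j}$ in which the tangent cone of $P$ along $F$ is $C_F\times\mathbb R^{d-j}$. We use the same coordinates, translated, for the face $kF$ of $kP$. Let $|F|$ be the volume of $F$ in the coordinates $x''$, with $|F|=1$ for a vertex.

If $j=2$ then $F$ is a *ridge*. In that case let $v_0,\dots,v_m$ be the consecutive lattice points on the bounded edges of $\mathrm{conv}(C_F\cap\mathbb Z^2\setminus\{0\})$. The number $m_F=m$ is the *multiplicity* of $F$. Let $\tau_F$ be the function of $x'$ that equals $1$ at $0$, is affine on each triangle $\mathrm{conv}(0,v_{i-1},v_i)$, and vanishes at the $v_i$ and outside these triangles.

We also need the univariate case of the function $H$ from [RSU], namely $H(y)=\int_0^1(1-t)e^{yt}dt$. Set
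$$\kappa(m)\;=\;\max_{a\ge0}\Bigl\{m\bigl(\tfrac12-H(-a)\bigr)-a\Bigr\},$$
and let $a(m)$ be the maximizer. Since $H'(0)=1/6$, we have $a(m)=\kappa(m)=0$ for $m\le6$. For $m\ge7$ both are positive, and $mH'(-a(m))=1$.

After some preparations in Section 2, we prove the following in Section 3.

**Theorem 1.2.** *Let $P$ be any lattice polytope, and let $T=\sum_F a(m_F)\tau_F$ on $kP$, where $F$ runs over the ridges. As $k\to\infty$,*
$$\int_{kP}\Bigl(n_k\hat f_k(x)-e^{-T(x)}-\frac{B(x/k)}{2k}\Bigr)^2dx\;=\;o(k^{d-2}),\tag{2}$$
*and $2k\log\bigl(n_k\hat f_k(kx)\bigr)\to B(x)$ locally uniformly in the interior of $P$. The log-likelihood ratio against the uniform density satisfies*
$$\frac1{k^{d-2}}\sum_{p\in X_k}\log\bigl(\mathrm{vol}(kP)\,\hat f_k(p)\bigr)\;\longrightarrow\;\frac18\int_P(B-\bar B)^2dx\;+\sum_{F\text{ ridge}}|F|\,\kappa(m_F).\tag{3}$$

The exact subdivision is sensitive to faces of all dimensions. For a full-dimensional rational polyhedron $Q\subset\mathbb R^j$ we write
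$$D_Q(g)=\sum_{p\in Q\cap\mathbb Z^j}g(p)-\int_Qg\,dx,\qquad S_Q(g)=\sum_{p\in\partial Q\cap\mathbb Z^j}g(p).$$
For a pointed cone $C$, let $\lambda(C)$ be the infimum of $D_C(g)/S_C(g)$ over all nonzero convex $g\ge0$ on $C$ with compact support. Put $\lambda(P)=\min_F\lambda(C_F)$, over all proper faces. The condition $\lambda(C)\ge0$ is Mumford's local semistability [Mum], tested on monomial ideals.

Next, let $A$ be the affine function with $\int_PAu=\int_{\partial P}u\,d\sigma$ for all affine $u$. We call $P$ *K-unstable* if $\int_PAu>\int_{\partial P}u\,d\sigma$ for some convex $u$. Fix an interior point $o$ of $P$. We call $P$ *uniformly K-stable* if, for some $0<\gamma<1$,
$$\int_PAu\,dx\le(1-\gamma)\int_{\partial P}u\,d\sigma\qquad\text{for all convex }u\ge0\text{ with }u(o)=0.\tag{4}$$
These are the relative versions of conditions due to Donaldson [Don].

**Theorem 1.3.** *If $P$ is uniformly K-stable and $\lambda(P)>0$, then the optimal subdivision of $X_k$ is trivial for all large $k$. If $P$ is K-unstable or $\lambda(P)<0$, then it is nontrivial for all large $k$.*

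The main step is a one-sided Euler–Maclaurin formula that holds uniformly over all nonnegative convex functions. We derive it in Section 4. Section 5 contains the proof of Theorem 1.3 and an application to Chow stability. It ends with the borderline cases, which we do not settle.

The closest earlier work is in algebraic geometry, where the secondary polytope is the Chow polytope of a toric variety [KSZ]. Following a proposal of Yao [Yao], Li, Sheng and Yao [LSY] proved that the shortest GKZ vectors of $X_k$, suitably rescaled, converge to the optimal destabilizer. That is a quadratic counterpart of our interior limit. Their $\Gamma$-convergence argument rests on an estimate for Delzant (smooth) polytopes, where $T=0$. Theorem 1.2 covers all lattice polytopes, and it shows that singularities change the limit of the optimal value.

Lee and Yotsutani [LY] proved asymptotic Chow polystability for uniformly K-stable toric varieties with vanishing Futaki–Ono invariants, provided that all vertex cones have special unimodular triangulations. Corollary 5.2 needs no triangulations. Its local hypothesis is intrinsic, and it is necessary except when $\lambda(P)=0$. Section 3 uses the idea, found in [LY], of patching triangulated cones by a partition of unity. The bound six on the multiplicity of a semistable surface singularity is Mumford's; see [LLSW, MS] for later developments. To our knowledge, the connection with log-concave estimation and the ridge terms in (2) and (3) are new.

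## 2 Facets, Ridges and Cones

Convex functions on closed polyhedra are assumed to be continuous. The letter $c$ denotes large constants that depend only on $P$ and the choices fixed above. We write $\|\cdot\|$ for the norm of $L^2(P)$, and $\ell_G$ for the lattice distance from the facet $G$ of the polyhedron at hand. We shall often use the following fact, which reduces to $k=1$ by scaling.

$(\ast)$ *If $x\in kP$ is within distance $t$ of the affine spans of the faces $kF$ and $kF'$, then it is within distance $ct$ of $k(F\cap F')$. If $F\cap F'$ is empty, then $t\ge k/c$.*

By [RSU, Proposition 2.3], the function $g_k=-\log(n_k\hat f_k)$ is the unique minimizer of
$$\Psi_k(g)\;=\;\sum_{p\in X_k}g(p)+\int_{kP}(e^{-g}-1)\,dx$$
among convex functions on $kP$. For a polynomial $u$, the Euler–Maclaurin formula for lattice polytopes (see [BV]) states that
$$\sum_{p\in X_k}u(p/k)=k^d\int_Pu\,dx+\frac{k^{d-1}}2\int_{\partial P}u\,d\sigma+O(k^{d-2}).$$
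Expanding the exponential, we obtain
$$k^{2-d}\,\Psi_k\bigl(\tfrac1ku(\cdot/k)\bigr)\;\longrightarrow\;J(u):=\frac12\int_{\partial P}u\,d\sigma+\frac12\int_Pu^2dx.\tag{5}$$
The next lemma is a form of the results in [Sze, §3]. We include a short proof.

**Lemma 2.1.** *The function $B$ exists and is concave. The infimum of $J$ over polynomials that are convex on $P$ equals $-\|B\|^2/8$.*

*Proof.* These polynomials are uniformly dense among the convex functions on $P$, so we may minimize over the latter. The barycenter $x_0$ of $\sigma$ is an interior point, so $|u(x_0)|\le c\|u\|$ for convex $u$. By Jensen's inequality, $J$ is therefore bounded below. The identity $J(u)+J(v)-2J(\frac{u+v}2)=\frac14\|u-v\|^2$ shows that a minimizing sequence $u_i$ converges in $L^2$. Write the limit as $-B'/2$, with $B'$ concave.

Comparing $J(u_i)$ with $J(u_i+tu)$ for small $t>0$ shows that $B'$ satisfies (1). Comparing it with $J(tu_i)$ for $t$ near $1$ gives $\inf J=-\|B'\|^2/8$. The closed convex set defined by (1) is thus nonempty, so $B$ exists and is unique. Finally, $J(u)\ge\frac12\int(Bu+u^2)\ge-\|B\|^2/8$. Hence $\|B'\|\le\|B\|$, and $B'=B$. ∎

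Now fix a ridge $F$. Each pair $v_{i-1},v_i$ is a basis of $\mathbb Z^2$. If $N_i$ is the linear form with value $1$ on this pair, then $\tau_F=\max(0,1-N_1,\dots,1-N_m)$. So $\tau_F$ is convex, and it vanishes at all nonzero lattice points of $C_F$. The hyperplanes $\mathbb Rv_i\times\mathbb R^{d-2}$ are the *walls* of $F$. On the wedge $W_F=C_F\times\mathbb R^{d-2}$ we consider the measure
$$\nu_F\;=\;e^{-a(m_F)\tau_F}\,dx\;+\;\tfrac12\,\mathbf 1_{\{\tau_F=0\}}\,d\sigma,$$
where $\sigma$ is the lattice measure on $\partial W_F$.

**Lemma 2.2.** *There are a radius $R$ and functions $\varphi_{F,p}\ge0$ on $W_F$, indexed by $p\in W_F\cap\mathbb Z^d$ and supported within distance $R$ of $p$, such that*
$$\sum_p\varphi_{F,p}(x)=1,\qquad\sum_p\varphi_{F,p}(x)\,p=x,\qquad\int\varphi_{F,p}\,d\nu_F\le1.$$
*If $p$ is farther than $2R$ from all walls, then $\varphi_{F,p}\,\nu_F$ is symmetric about $p$.*

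*Proof.* Cut the cone spanned by $v_{i-1},v_i$ along all lattice lines parallel to $v_{i-1}$, $v_i$ or $v_i-v_{i-1}$. This gives a unimodular triangulation of $C_F$. Let $\varphi_{F,p}$ be its hat function at $p'$, multiplied by $\prod_i(1-|x_i''-p_i''|)_+$. The two identities and the symmetry hold by construction, for large $R$.

The Lebesgue integral of $\varphi_{F,p}$ is one sixth of the number of triangles at $p'$. An interior point lies in six triangles, and its hat function vanishes on the boundary. A boundary point $p'\ne0$ lies in three triangles, so each summand of $\nu_F$ contributes at most $1/2$. At $p'=0$ the hat function is $\tau_F$, and the integral against $\nu_F$ equals $m_FH'(-a(m_F))\le1$. ∎

**Example 2.3.** Interpolation on this triangulation shows, for a plane cone $C$ of multiplicity $m$, that
$$D_C(g)\ge(1-m/6)\,g(0)+\tfrac12\bigl(S_C(g)-g(0)\bigr).$$
Equality holds for the hat function at $0$. Hence $\lambda(C)\ge1/2$ for $m\le3$, and $\lambda(C)=1-m/6$ for $m\ge3$. Multilinear interpolation gives $\lambda\ge1/2$ for unimodular cones of any dimension, with equality for a half-line. Thus $\lambda(P)\le1/2$ always, and equality holds for Delzant polytopes.

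## 3 The Shape of the Estimator

In this section we prove Theorem 1.2. Upper bounds for $\min\Psi_k$ come from test functions. Lower bounds come from measures that the sample dominates on convex functions, in the spirit of [DSS]. We construct such a measure by gluing the $\nu_F$.

**Proposition 3.1.** *There are functions $\mu_k:kP\to[0,1]$ and $\beta_k:\partial P\to[0,\frac12]$ with the following three properties.*

(a) *For all convex $g\ge0$ on $kP$,*
$$\int_{kP}g\,\mu_k\,dx+\int_{\partial(kP)}g(x)\,\beta_k(x/k)\,d\sigma\;\le\;\sum_{p\in X_k}g(p).$$

(b) $\int_{kP}(\mu_k-e^{-T})^2dx=o(k^{d-2})$.

(c) *$\beta_k\to1/2$ in the relative interior of every facet.*

*Proof.* For each ridge $F$ define $\delta_F=\bigl(\sum_{G\not\supset F}1/\ell_G\bigr)^{-1}$ on $kP$. This function is comparable to $\min_{G\not\supset F}\ell_G$. Its first derivatives are bounded, and its second derivatives are $O(1/\delta_F)$. For a large constant $M$, put
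$$q_F=(\delta_F-M)_+^3,\qquad\rho_F=\frac{q_F}{1+\sum_{F'}q_{F'}},\qquad\rho=\sum_F\rho_F,\qquad s=1+\max_F\delta_F.$$
The denominator is comparable to $s^3$. Hence $0\le1-\rho\le c/s^3$, and the derivatives of $\rho_F$ of order $i=1,2$ are at most $c/s^i$. The function $s$ varies by a bounded factor on balls of radius $R$.

We choose $M$ so that $\rho_F(x)>0$ has two consequences. First, $kP$ and $W_F$ agree within distance $2R$ of $x$. Second, $\tau_{F'}(x)=0$ for every other ridge $F'$. The latter is possible because one of the two facets through $F'$ does not contain $F$.

For $p\in X_k$, let $w_p=\sum_F\int_{kP}\rho_F\,\varphi_{F,p}\,d\nu_F$. If a summand is nonzero, then the support of $\varphi_{F,p}$ lies in $kP$. Taylor expansion of $\rho_F$ at $p$ and Lemma 2.2 give $w_p\le1+c/s(p)$. If $p$ is farther than $2R$ from all walls of all ridges, then the linear terms integrate to zero, and $w_p\le1+c/s(p)^2$.

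Define $\varepsilon(x)=c/s(x)$ within distance $3R$ of a wall, and $\varepsilon(x)=c/s(x)^2$ elsewhere. Here $c$ is so large that $w_p\le1+\varepsilon(x)$ whenever $|x-p|\le R$. Consider the measure
$$\nu=\frac1{1+\varepsilon}\sum_F\rho_F\,\nu_F\qquad\text{on }kP.$$
Where $\rho_F>0$, Jensen's inequality gives $g\le\sum_pg(p)\varphi_{F,p}$. After integration against $\nu$, the coefficient of each $g(p)$ is at most one. So (a) holds when $\mu_k$ and $\beta_k(\cdot/k)$ are the interior and boundary densities of $\nu$.

Let $z$ be in the relative interior of a facet $G$. Then $\rho_F(kz)>0$ implies $F\subset G$. Moreover $s(kz)\to\infty$, and all $\tau_F(kz)$ vanish for large $k$. This proves (c).

By the choice of $M$ we have $\mu_k=\rho\,e^{-T}/(1+\varepsilon)$, so $|\mu_k-e^{-T}|\le c\varepsilon$. On $P$, the piecewise linear function $s_0=\max_F\min_{G\not\supset F}\ell_G$ vanishes only on faces of codimension at least three. Therefore $1/s_0\in L^2(P)$. We have $k\varepsilon(kx)\le c/s_0(x)$, and $k\varepsilon(kx)\to0$ for interior points $x$ off the walls. Dominated convergence now gives (b). ∎

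*Proof of Theorem 1.2.* Put $K=\sum_F|F|\kappa(m_F)$. By $(\ast)$, the supports of the $\tau_F$ are disjoint prisms over the ridges, up to sets of volume $O(k^{d-3})$. So, for continuous $\phi$ with $\phi(0)=0$,
$$k^{2-d}\int_{kP}\phi(T)\,dx\;\longrightarrow\;\sum_F|F|\,m_F\int_0^1(1-t)\,\phi\bigl(a(m_F)t\bigr)\,dt.\tag{6}$$
Also, $k^{2-d}\sum_{p\in X_k}T(p)\to\sum_F|F|a(m_F)$. Hence $k^{2-d}\Psi_k(T)\to-K$.

For a convex polynomial $u$, the value $\Psi_k(T+\frac1ku(\cdot/k))$ differs from $\Psi_k(T)+\Psi_k(\frac1ku(\cdot/k))$ by $O(k^{d-3})$. From (5) and Lemma 2.1 we get
$$\limsup_k\;k^{2-d}\Psi_k(g_k)+K\;\le\;-\|B\|^2/8.\tag{7}$$

For the lower bound, write $h=e^{-g_k}=n_k\hat f_k$ and $\eta(y)=y\log y-y+1$. Taylor's theorem gives
$$E:=\mu_kg_k+h-1+\eta(\mu_k)=\mu_k\log\frac{\mu_k}h-\mu_k+h\;\ge\;\frac{(h-\mu_k)^2}{2\max(h,\mu_k)}.\tag{8}$$
Property (b) has two consequences:
$$k^{2-d}\int_{kP}\eta(\mu_k)\to K,\qquad k^{1-d}\Bigl(n_k-\int_{kP}\mu_k\Bigr)\to\frac{\sigma(\partial P)}2.$$
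For the first, use $\eta(\mu_k)\le(1-\mu_k)^2$ on $\{T=0\}$. The remaining set has volume $O(k^{d-2})$. There we may replace $\mu_k$ by $e^{-T}$, since $\eta$ is uniformly continuous on $[0,1]$. Then apply (6) and the equation for $a(m)$. The second limit follows from Cauchy–Schwarz and the Euler–Maclaurin formula for $u=1$.

We now rescale to $P$ by setting
$$u_k(x)=k\,g_k(kx),\qquad r_k(x)=k\,(h-\mu_k)(kx),\qquad E_k(x)=k^2E(kx),$$
and we put $b_k=\max(0,-\min u_k)$. Applying (a) to $g_k+b_k/k$ yields
$$k^{2-d}\Psi_k(g_k)+K\;\ge\;\int_PE_k+\int_{\partial P}\beta_k(u_k+b_k)\,d\sigma-b_k\Bigl(\frac{\sigma(\partial P)}2+o(1)\Bigr)-o(1).\tag{9}$$

We claim that $b_k$ is bounded. Suppose that $k$ is large and $b_k\ge1$. The convex function $v=1+u_k/b_k$ has minimum zero. By (7) and (9), we have $\int\beta_kv\,d\sigma\le c$ and $\int E_k\le cb_k$.

Fix $d+1$ small open patches of $\partial P$ around affinely independent points. By (c), each patch contains a point where $v\le c$. So $v\le c$ on a simplex of volume at least $1/c$. Shrinking it towards a zero of $v$, we find a simplex of volume at least $1/c$ on which $v\le1/2$. On its $k$-th dilate we have $\log h\ge b_k/(2k)$ and $\mu_k\le1\le h$. There,
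$$E\ge h-1-\log h\ge\tfrac12(\log h)^2\ge b_k^2/(8k^2).$$
Thus $b_k^2\le cb_k$, and the claim follows.

Consequently $h\le1+O(1/k)$. By (7), (8) and (9), the sequence $r_k$ is bounded in $L^2(P)$, and
$$k^{2-d}\Psi_k(g_k)+K\;\ge\;\frac12\|r_k\|^2+\int_{\partial P}\beta_ku_k\,d\sigma-o(1).\tag{10}$$

By (b), the difference between $r_k$ and $k(e^{-u_k/k}-1)$ tends to zero in measure. So the convex functions $u_k$ are bounded in measure and bounded below. Hence they are locally bounded in the interior of $P$. Any subsequence has a further subsequence along which $u_k$ converges locally uniformly to a convex function $u$. Along it, $r_k\to-u$ in measure. Therefore $u\in L^2(P)$, and $r_k\to-u$ weakly in $L^2$.

For $0<t<1$ let $u^t(x)=u(o+t(x-o))$. Convexity of $u_k$ gives $\liminf t\,u_k(z)\ge u^t(z)-(1-t)u(o)$ for $z\in\partial P$. By Fatou's lemma, (c) and (1),
$$\liminf_k\;2t\int_{\partial P}\beta_ku_k\,d\sigma\;\ge\;\int_PBu^t\,dx-(1-t)\,\sigma(\partial P)\,u(o).$$
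As $t\to1$, we have $u^t\to u$ in $L^2$. So the boundary integral in (10) is at least $-\frac12\int Br_k-o(1)$. Completing the square gives
$$k^{2-d}\Psi_k(g_k)+K\;\ge\;\tfrac12\|r_k-B/2\|^2-\|B\|^2/8-o(1).$$
Comparison with (7) shows that $r_k\to B/2$ in $L^2$, that $u=-B/2$, and that $k^{2-d}\Psi_k(g_k)\to-K-\|B\|^2/8$. These limits do not depend on the subsequence. Together with (b), this proves (2) and the locally uniform convergence.

Finally, let $V=\mathrm{vol}(kP)$. Since $\int h=n_k$, the sum on the left of (3) equals $-\Psi_k(g_k)-V\eta(n_k/V)$. We have $k^{2-d}V\eta(n_k/V)\to\mathrm{vol}(P)\bar B^2/8$, and (3) follows. ∎

## 4 From Cones to Polytopes

In Section 3 we could afford to lose some mass near the faces of codimension three. To identify the subdivision exactly, we need an estimate without such losses. We omit the subscript from $D_Q$ and $S_Q$ when $Q$ is clear.

**Theorem 4.1.** *Suppose that $0<2\varepsilon<\lambda(P)$. There exists $r$ such that, for all large $k$ and all convex $g\ge0$ on $kP$,*
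$$D(g)\;\ge\;\Bigl(\frac12-2\varepsilon\Bigr)\int_{\Gamma_k}g\,d\sigma\;+\;\varepsilon\,S(g),$$
*where $\Gamma_k$ consists of the points of $\partial(kP)$ at distance at least $r$ from all ridges.*

The hypothesis concerns only convex functions with compact support on cones. The difficulty is that multiplying $g$ by a cutoff destroys convexity. The next three lemmas deal with this.

In them, $Q$ is either $kP$ or a cone $C_F$ of dimension at least two, and $g\ge0$ is convex. For a cone we fix a linear form $\ell$ that is positive on $Q\setminus\{0\}$. The *depth* of $x\in Q$ is $\min_G\ell_G(x)$. A *slab* is a set $\{b\le\ell_G\le b+1\}$, where $G$ is a facet and $b\in\mathbb R$.

**Lemma 4.2.** *We have $\int_{\partial Q}g\,d\sigma\le cS(g)$. If $Y\subset Q$ lies in a slab and its points have mutual distances at least $1/2$, then $\sum_{y\in Y}g(y)\le cS(g)$. For a cone, the second bound uses only lattice points $p$ with $|\ell(p)-\ell(y)|\le c$ for some $y\in Y$.*

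*Proof.* Every $x\in Q$ is a convex combination of lattice points of $Q$ within distance $c$. For a cone, write $x$ in terms of primitive ray generators and round the coefficients up or down. For $kP$, do the same with the vertices of $P$, keeping the coefficient sum equal to $k$. If $x\in\partial Q$, then the lattice points used lie in $\partial Q$. This gives the first bound.

Fix a direction $v$ that is parallel to no facet, with $\ell(v)=0$ in the case of a cone. Each $y\in Y$ lies on a bounded chord of $Q$ in direction $v$. So $g(y)$ is at most the sum of $g(p)$ over the boundary lattice points $p$ within distance $c$ of the two endpoints. A given $p$ is used only by points of the slab within distance $c$ of the line $p+\mathbb Rv$. The number of such points in $Y$ is bounded. ∎

By averaging over translates of the lattice, the same bound holds for the integral of $g$ over a slab.

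**Lemma 4.3.** *Let $L\ge c$, and let $\omega\ge0$ be smooth with compact support on $Q$. Suppose that $\omega$ vanishes at depth at most $L$, and that its second derivatives are at most $c/\mathrm{depth}^2$. Then $|D(\omega g)|\le cS(g)/L$.*

*Proof.* Let $\varphi_p(x)=\prod_i(1-|x_i-p_i|)_+$. Away from the boundary, Jensen's inequality gives both $g\le\sum_pg(p)\varphi_p$ and $g(p)\le\int g\varphi_p$. Hence
$$\sum_pg(p)\Bigl(\omega(p)-\int\omega\varphi_p\Bigr)\;\le\;D(\omega g)\;\le\;\int_Qg\cdot\Bigl(\sum_p\omega(p)\varphi_p-\omega\Bigr).$$
Both expressions in parentheses vanish when $\omega$ is locally affine. So they are $O(\mathrm{depth}^{-2})$, and they are zero at depth below $L/2$. Now sum Lemma 4.2 over the slabs $\{i\le\ell_G\le i+1\}$ with integer $i\ge L/2-1$. ∎

The following lemma makes the definition of $\lambda$ compatible with cutoffs.

**Lemma 4.4.** *Let $Q$ be a cone as above, and let $0\le\lambda\le\min(1,\lambda(Q))$. For any $\theta,R>0$ there are $R'>R$ and a smooth function $\chi:Q\to[0,1]$ with the following properties. It equals $1$ for $|x|\le R$ and $0$ for $|x|\ge R'$. Its derivatives of order $i=1,2$ are at most $c/|x|^i$, with $c$ independent of $\theta$ and $R$. For every convex $g\ge0$ on $Q\cap\{|x|\le R'\}$,*
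$$D(\chi g)\;\ge\;\lambda\,S(\chi g)-\theta\,S(g),$$
*where the last sum is restricted to the domain of $g$.*

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For large $t$ and $L$, put
$$\chi_t=1-\psi(\ell/t),\qquad\xi=\prod_G\psi(\ell_G/L).$$
Assume that the domain of $g$ contains $Q\cap\{\ell\le3t\}$.

On $Q_t=Q\cap\{\ell\le t\}$, let $\tilde g$ be the supremum of all affine functions that are at most $g$ on $Q_t$ and at most $0$ on $Q\cap\{\ell=t\}$. Then $0\le\tilde g\le g$, and $\tilde g=0$ where $\ell=t$. Being convex, bounded and lower semicontinuous on a polytope, $\tilde g$ is continuous. Its extension by zero is convex on $Q$. Hence $D(\tilde g)\ge\lambda S(\tilde g)$.

Let $z$ run over the vertices of $Q\cap\{\ell=t\}$. We claim that
$$g(x)-\tilde g(x)\;\le\;2\sum_zg\Bigl(\frac{x+z}2\Bigr)\qquad\text{for }x\in Q_t.\tag{11}$$
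By continuity we may assume that $x$ is interior. Let $\alpha$ be an affine function that supports $g$ at $x$. Then $\alpha(z)=2\alpha(\frac{x+z}2)-g(x)\le2g(\frac{x+z}2)$. Subtracting the right side of (11) from $\alpha$ thus gives a competitor in the definition of $\tilde g$. This proves (11).

Put $y=\chi_tg-\tilde g=\chi_t(g-\tilde g)\ge0$. On $Q_t$ we bound $y$ by (11), and for $t\le\ell\le2t$ we bound it by $g$. In both cases $g$ is evaluated only where $t/2\le\ell\le2t$. The map $x\mapsto(x+z)/2$ sends slabs into slabs, and it sends translates of the lattice to $\frac12$-separated sets. So Lemma 4.2 gives
$$S(y)+\int_{\{\mathrm{depth}\le2L\}}y\,dx\;\le\;cL\,S\bigl(g\,\mathbf 1_{\{t/3\le\ell\le3t\}}\bigr).$$

Now decompose
$$\chi_tg=\tilde g+(1-\xi)y+\xi\chi_tg-\xi\chi_t\tilde g.$$
The second summand is nonnegative and supported at depth at most $2L$. Lemma 4.3 applies to the last two summands, with $\omega=\xi\chi_t$. We conclude that
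$$D(\chi_tg)\;\ge\;\lambda S(\chi_tg)-\frac cLS(g)-cL\,S\bigl(g\,\mathbf 1_{\{t/3\le\ell\le3t\}}\bigr).$$

Let $\chi$ be the average of $\chi_t$ over $t=10^it_0$ for $i=1,\dots,N$, with $t_0$ large. The $N$ shells in the last term are disjoint. So the averaged error is at most $c\,(1/L+L/N)\,S(g)$. Choose first $L$, then $N$, and then $R'$ large enough. ∎

*Proof of Theorem 4.1.* Let $\theta>0$ be small. We choose radii $R_1<R_1'<R_2<R_2'<\cdots$ and cutoffs $\chi_F(x')$ by induction on the codimension of $F$.

For facets, let $R_1=1/\theta$, $R_1'=3R_1$ and $\chi_F=1-\psi(x'/R_1)$. Linear interpolation on the half-line gives
$$D_{C_F}(\chi_Fg)\;\ge\;\tfrac12\,g(0)-cR_1^{-2}\sum_{0\le i\le R_1'}g(i).\tag{12}$$
Put $R_{j+1}=(R_j')^2/\theta$. For the faces of codimension $j\ge2$, take $\chi_F$ and a common $R_j'$ from Lemma 4.4, applied with $\lambda(P)$, $\theta$ and $R_j$. Write $\lambda_F=1/2$ for facets and $\lambda_F=\lambda(P)$ for the other faces. Assume $k\ge R_{d+1}$.

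On $kP$ define
$$\Pi_j=\prod_{\mathrm{codim}\,F>j}(1-\chi_F),\qquad\omega_F=\chi_F\,\Pi_{\mathrm{codim}\,F}.$$
If $F\ne F'$ both have codimension $j$, then $\chi_F\chi_{F'}\Pi_j=0$. Indeed, by $(\ast)$, at a point where $\chi_F\chi_{F'}\neq0$ the two faces must meet and $\chi_{F\cap F'}=1$. Hence $\Pi_j-\Pi_{j-1}$ is the sum of the $\omega_F$ of codimension $j$. Therefore
$$\Pi_0+\sum_F\omega_F=1.$$
Since the depth of $x$ is at most $c|x'|$ for every face, Lemma 4.3 applies to $\Pi_0$ with $L=R_1$. It gives $D(\Pi_0g)\ge-c\theta S(g)$.

Now fix $F$ of codimension $j$. By $(\ast)$, the support of $\omega_F$ is at distance at least $R_{j+1}/c$ from the hyperplane of every facet that does not contain $F$. Let $I$ be the set of $q\in\mathbb Z^{d-j}$ with $|q-x''|_\infty\le1$ for some $x$ in that support. For $q\in I$, the slice
$$\{(x',q):x'\in C_F,\ |x'|\le R_j'\}$$
lies in $kP$, and it meets $\partial(kP)$ exactly where $x'\in\partial C_F$. Let $g_q=g(\cdot,q)$ be the restriction of $g$ to this slice.

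In the integral of $\omega_Fg$, we bound $g$ by its multilinear interpolation in $x''$. In the term belonging to $q$, we then replace $\Pi_j$ by $\Pi_j(0,q)$. We make the same replacement in the lattice sums. Since $|\nabla\Pi_j|\le c/R_{j+1}$, this changes each coefficient by at most $cR_j'/R_{j+1}$. The slices lie in $cR_j'$ slabs, so the sums and integrals of $g$ over them total at most $cR_j'S(g)$, by Lemma 4.2. As $(R_j')^2/R_{j+1}=\theta$, we obtain
$$D(\omega_Fg)-\lambda_FS(\omega_Fg)\;\ge\;\sum_{q\in I}\Pi_j(0,q)\Bigl(D_{C_F}(\chi_Fg_q)-\lambda_FS_{C_F}(\chi_Fg_q)\Bigr)-c\theta S(g).$$
The sum over $q$ is at least $-c\theta S(g)$. For $j\ge2$ this follows from Lemma 4.4, because the slices are disjoint. For $j=1$ it follows from (12) and Lemma 4.2.

We add these estimates and choose $\theta$ small. The result is
$$D(g)\;\ge\;\sum_{p\in X_k\cap\partial(kP)}\Bigl(\sum_F\lambda_F\,\omega_F(p)-\varepsilon\Bigr)g(p).$$
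On the boundary $\sum_F\omega_F=1$, so the inner sum is at least $\lambda(P)>2\varepsilon$. It equals $1/2$ at distance more than $cR_d'$ from all ridges. For suitable $r$, the sum of $g$ over those lattice points is at least $\int_{\Gamma_k}g\,d\sigma$, by multilinear interpolation on each facet. ∎

## 5 Trivial Subdivisions

We return to the estimator. Let $\alpha_k$ be the minimizer of $\Psi_k$ among affine functions. On that finite-dimensional space, (5) is a pointwise limit of convex functions, and $J$ has the unique minimizer $-A/2$. Hence the minimizers converge, and we may write
$$e^{-\alpha_k(kx)}=1+\frac{A_k(x)}{2k},\qquad A_k\to A\ \text{ uniformly on }P.$$
The optimal subdivision is trivial exactly when $g_k=\alpha_k$. Since $\Psi_k$ is convex, this holds if and only if
$$\sum_{p\in X_k}g(p)\;\ge\;\int_{kP}g\,e^{-\alpha_k}dx\qquad\text{for all convex }g.\tag{13}$$
For affine $g$, the two sides are equal.

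*Proof of Theorem 1.3.* Assume (4) and $\lambda(P)>0$. We show that, for large $k$, the inequality (13) holds strictly for every convex $g$ that is not affine.

Put $u(x)=g(kx)$. After subtracting an affine function and scaling, we have $u\ge0$, $u(o)=0$ and $\int_{\partial P}u\,d\sigma=1$. We must prove that $2k^{1-d}D(g)>\int_PA_ku$. Fix $0<\varepsilon<\min(\gamma/4,\lambda(P)/2)$. Theorem 4.1 and Lemma 4.2 give
$$2k^{1-d}D(g)\;\ge\;(1-\gamma)\int_{\Gamma_k/k}u\,d\sigma+\varepsilon/c.\tag{14}$$

Again let $u^t(x)=u(o+t(x-o))$ for $0<t<1$. Since $u$ increases along rays from $o$, we have
$$u^t\le u,\qquad\int_Pu\le c,\qquad\int_P(u-u^t)\le c(1-t).$$
The mean value inequality for convex functions bounds $u^t$ by a constant depending only on $t$. Also, the $\sigma$-measure of $\partial P\setminus(\Gamma_k/k)$ tends to zero. Applying (4) to $u^t$, we find
$$\int_PA_ku\;\le\;\int_PAu^t+c(1-t)+o(1)\;\le\;(1-\gamma)\int_{\Gamma_k/k}u\,d\sigma+c(1-t)+o(1).$$
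For fixed $t$, the terms $o(1)$ are uniform in $u$. If $t$ is close to $1$ and $k$ is large, this is smaller than the right side of (14). The first assertion follows.

Suppose next that the subdivision is trivial for infinitely many $k$. By Theorem 1.2, the function $B$ is then affine. Applying (1) to affine functions gives $B=A$, so $P$ is not K-unstable.

Finally, suppose that $\lambda(C_F)<0$ for a face $F$ of codimension $j$. Choose a convex $g_0\ge0$ with compact support and $D_{C_F}(g_0)<0$, and put $g(x)=g_0(x')$. Since $\alpha_k\to0$ uniformly on $kP$, the left side of (13) minus the right side equals $k^{d-j}\bigl(|F|\,D_{C_F}(g_0)+o(1)\bigr)$. This is negative for large $k$. ∎

By Chen, Li and Sheng [CLS], a polarized toric manifold with an extremal Kähler metric satisfies (4). In view of Example 2.3, we obtain:

**Corollary 5.1.** *Let $P$ be a Delzant polytope whose toric manifold has an extremal metric in the Kähler class given by $P$. Then $\hat f_k$ is log-linear on $kP$ for all large $k$.*

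The proof also gives information about toric varieties. We use the following criterion; see [Ono, LLSW]. For large $k$, the toric variety embedded by $X_k$ is Chow semistable if and only if the average of every convex function over $X_k$ is at least its average over $kP$. It is Chow polystable if, in addition, equality holds only for affine functions. A necessary condition is that $X_k$ and $kP$ have the same centroid. Requiring this for all $k$ is the vanishing of the Futaki–Ono invariants.

**Corollary 5.2.** *Let $P$ be a uniformly K-stable lattice polytope with vanishing Futaki–Ono invariants. For all large $k$, the toric variety embedded by $X_k$ is Chow polystable if $\lambda(P)>0$, and it is Chow unstable if $\lambda(P)<0$.*

*Proof.* Since the centroids agree, $e^{-\alpha_k}$ is the constant $n_k/\mathrm{vol}(kP)$. So (13) is the inequality in the criterion, and both claims were established in the proof of Theorem 1.3. ∎

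The second claim is the toric case of Mumford's local obstruction [Mum, Proposition 3.12]. The first is a converse to it, and it allows singularities that are neither isolated nor simplicial.

**Example 5.3.** We verify Example 1.1. The polygons there are centrally symmetric, so $A$ and $\alpha_k$ are constant.

The parallelogram has two vertices of multiplicity $m$ and two of multiplicity at most $2$. Identify it affinely with $[-1,1]^2$. Let $I_1$ and $I_2$ be the integrals of $u$ over the two pairs of opposite sides, and let $I$ be its integral over the square. Then $\int_{\partial P}u\,d\sigma-\int_PAu$ is a positive combination of $I_1-I$ and $I_2-I$, and both are nonnegative for convex $u$. If $u\ge0=u(0)$, then $I\le(I_1+I_2)/3$. So (4) holds and $B$ is constant.

For $m\le5$, Theorem 1.3 applies. For $m\ge6$, the function $\tau_F$ at the origin violates (13), because $n_k>\mathrm{vol}(kP)$. For $m=7$, the limit in (3) is $2\kappa(7)\approx0.051$.

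The hexagon has multiplicities $1$ and $2$, so $T=0$. Here $A=12/14$. For $u=|x|$ we find $\int_{\partial P}u\,d\sigma=22$ and $\int_PAu=156/7>22$. The hexagon is K-unstable, so the interior limit $B$ is not affine.

**Example 5.4.** Let $P$ be the tetrahedron with vertices $(0,0,0),(0,0,1),(5,0,1),(0,5,1)$. All its ridges have multiplicity one. On the cone at the origin, the function $(1-x_3)_+$ has lattice sum $1$ and integral $25/24$. So $\lambda(P)<0$, and the subdivision is nontrivial for large $k$, although the ridge terms in Theorem 1.2 vanish.

Two questions remain open.

**Problem 5.5.** Decide when the optimal subdivision is eventually trivial in the cases left by Theorem 1.3. These have $\lambda(P)=0$, or a polytope that is neither K-unstable nor uniformly K-stable.

**Problem 5.6.** For K-unstable $P$, how does the number of cells in the optimal subdivision of $X_k$ grow with $k$?
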